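# Strong Efficiency on Clique Trees: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Nguyen (2022), individuals receive conditionally independent binary signals about a uniform binary state at independent random times, and each acts on the first news to reach her. The main efficiency theorem for this model says that on a clique tree, Bayesian play maximizes every individual's accuracy among stationary plays that treat the two states symmetrically. This paper gives a short proof of the full theorem. The proof replaces observations by recursively defined reports, which are independent given the state because they use disjoint random draws. Convexity then completes an induction over rounds. The paper also proves that, on every network, empiricist learning with smooth decision rules leads to Bayesian play outside a set of periods of density zero, provided ties are asymptotically broken evenly. Two examples show that the original convergence statement needs qualification.

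## 1 Introduction

A person who passes on an opinion rarely knows who will hear it or what else they will have heard. Her best guess need not be the message most useful to them. When does it serve everyone for each individual simply to try to be right?

Nguyen (2022) answers this question in a model where news spreads through a network at random times. Her main efficiency theorem, Theorem 2 of that paper, concerns clique trees. On these networks, no play that is symmetric between the two states makes anyone more accurate than Bayesian play does. Her proof establishes two structural properties of clique trees. It turns them into two probabilistic lemmas, conditional independence of neighbors' actions and local alignment of interests, by summing over conditional distributions of the arrival times. A garbling argument and an induction finish the proof.

The proof in this paper needs neither of those computations, because of two changes.

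First, signal arrivals are generated by a separate draw for each individual and round. The event that an individual is still waiting in round $r$ then depends on one set of draws, and the news that can reach her in that round depends on another.

Second, the comparison of plays is made on *reports*. The report of $j$ to $i$ is what $j$ would do if she heard nothing from $i$ or from their common neighbors. Reports are defined by a recursion that involves no conditioning, and they coincide with actual news as long as the recipient is waiting. One property of clique trees shows that the reports to an individual use disjoint draws. Alignment of interests then reduces to the fact that silence multiplies both likelihoods by the same constant.

Theorem 2 below has the original hypotheses. Its conclusion is slightly stronger, since it holds round by round and for every symmetric way of breaking ties. Its proof is in Section 4 and relies only on the definitions in Section 2.

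Bayesian play matters in this model because it is the outcome of learning, so I also give a short proof of convergence. Here I prove less than Nguyen's Theorem 1 asserts, because that statement fails without further conditions: play can oscillate at ties, and decision noise that vanishes slowly causes infinitely many mistakes. Theorem 1 below assumes that ties are asymptotically broken evenly. It yields all the original conclusions when there are no ties, which is the case for almost all parameters, and the smoothing parameters are $o(1/\log t)$. I do not revisit her converse to the efficiency theorem.

Section 2 sets up the model. Section 3 treats convergence and Section 4 proves strong efficiency. Section 5 discusses earlier work and Section 6 concludes. The Appendix contains the genericity argument and the two examples.

## 2 Model

This section describes one period of Nguyen's model.

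### 2.1 Objective environment

Let $G$ be a connected undirected network on a finite set $N$, with distance $l$. Write $N_i$ for the neighbors of $i$ and $\bar N_i=N_i\cup\{i\}$. A period has $R$ rounds, and the state $\theta$ is uniform on $\{-1,1\}$.

Individual $i$ has a signal $s_i\in\{-1,1\}$ that equals $\theta$ with probability $q_i>1/2$. It arrives in round $\tau_i\in\{1,\dots,R,\infty\}$, whose distribution $H_i$ has full support. She randomizes using a uniform draw $\zeta_i\in[0,1]$. Signals are independent given $\theta$. The variables $\tau_i$ and $\zeta_i$ are all independent of one another and of the state and signals.

It is convenient to generate signals round by round. Let $\lambda_{ir}=\Pr(\tau_i=r\mid\tau_i\ge r)\in(0,1)$. Given $\theta$, draw independent variables $X_{ir}$, for $i\in N$ and $1\le r\le R$, with

$$
X_{ir}=\begin{cases}0&\text{with probability }1-\lambda_{ir},\\ \theta&\text{with probability }\lambda_{ir}q_i,\\ -\theta&\text{with probability }\lambda_{ir}(1-q_i).\end{cases}
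$$

Let $\tau_i$ be the first round with $X_{ir}\ne0$, or $\infty$ if there is none, and let $s_i$ be that first nonzero value. The state, the arrival times and the signals that arrive then have the required joint distribution. Which draws vanish is independent of $\theta$.

### 2.2 Timeline in each period

Individual $i$ chooses an action $a_i\in\{-1,1\}$ when news first reaches her, or in the last round if none does. Her neighbors see it one round later. She therefore acts in round

$$
r_i=\min\Big\{\min_{v\in N}\big(\tau_v+l(v,i)\big),\,R\Big\}.
$$

The event that she is still *waiting* at the start of round $r\le R$ is

$$
W_i^r=\{r_i\ge r\}=\{X_{vu}=0\text{ for all }v\text{ and all }u<r-l(v,i)\}.\tag{1}
$$

It has positive probability and is independent of $\theta$.

On $W_i^r$, her *news* in round $r$ is the vector $Y_i^r\in\{-1,0,1\}^{\bar N_i}$ with

$$
Y_i^r(i)=X_{ir},\qquad Y_i^r(j)=a_j\mathbf 1\{r_j=r-1\}\quad(j\in N_i).
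$$

She acts if $Y_i^r\neq0$ or $r=R$, and her *observation* is then $h_i=(r,Y_i^r)$.

### 2.3 Symmetric stationary plays

A *play* $\psi$ specifies a mean action $g_i^r(y)\in[-1,1]$ for each individual and observation. At $(r,y)$, individual $i$ chooses $-1$ if and only if $\zeta_i\le(1-g_i^r(y))/2$. These are Nguyen's feasible stationary functions of play, with the belief-updating rule and the decision rule composed into one map.

**Definition 1.** *(Symmetry) A play is symmetric if $g_i^r(-y)=-g_i^r(y)$ for all $i,r,y$. In particular, $g_i^r(0)=0$.*

The *flip* $(\theta,X,\zeta)\mapsto(-\theta,-X,1-\zeta)$ preserves probabilities. Under a symmetric play it almost surely negates all news and actions, by induction on rounds. Nguyen takes this property as the definition, and her class is no larger. Indeed, if the flip negates all actions, it negates all news. Mean actions are then odd at observations of positive probability, and can be set to zero elsewhere without effect.

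For a given play, let $\Delta_i^r(y)=\mathbb E[\theta\,\mathbf 1\{h_i=(r,y)\}]$. Then

$$
2\Pr(a_i=\theta,\ r_i=r)-\Pr(r_i=r)=\sum_y g_i^r(y)\,\Delta_i^r(y).\tag{2}
$$

**Definition 2.** *(Bayesian play) A play is individually optimal if $g_i^r(y)\Delta_i^r(y)=|\Delta_i^r(y)|$ for all $i,r,y$. Bayesian play $\psi^*$ is the play with $g_i^r=\operatorname{sign}\Delta_i^r$, where $\operatorname{sign}0=0$.*

Since $\Delta_i^r$ depends only on the rules for earlier rounds, this defines $\psi^*$ recursively. If those earlier rules are odd, the flip shows that $\Delta_i^r$ is odd. Hence $\psi^*$ is symmetric. It is the long-run play to which Nguyen's efficiency theorem refers.

## 3 Convergence of learning

This section explains when learning leads to $\psi^*$. The period is now repeated at dates $t=1,2,\dots$ with independent draws.

### 3.1 Empiricist learning rules

Suppose the others use stationary rules. Take $r\ge2$ and a nonempty $M\subseteq N_i$, and consider the event that $i$ acts in round $r$ having heard from exactly the neighbors $M$. Let $f(a\mid\theta,M,r)$ be the distribution of their actions given this event and $\theta$. The collection $f$ of these distributions is her *local model*.

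The event is independent of $\theta$. Both it and the actions $a$ are determined before round $r$, so given $\theta$ they are independent of $X_{ir}$. Put $\kappa_i=2q_i-1$. Her posterior at the corresponding observation $(r,y)$ is therefore proportional to

$$
f(a\mid\theta,M,r)\,(1+\kappa_i\theta y_i).\tag{3}
$$

If she hears from no neighbor, the first factor is absent. When her own signal $s$ also arrives, the pair $(a,s)$ has distribution

$$
f(a,s\mid M,r)=\tfrac14\sum_\theta f(a\mid\theta,M,r)(1+\kappa_i\theta s).
$$

This relation inverts to

$$
f(a\mid\theta,M,r)=\sum_s\big(1+\theta s/\kappa_i\big)\,f(a,s\mid M,r).\tag{4}
$$

**Definition 3.** *(Empiricist learning) At date $t$, individual $i$ holds a history-dependent distribution $\gamma_{it}$ over the local models of stationary environments with her $N_i$ and $q_i$. Her belief $b_{it}$ that $\theta_t=1$ is the $\gamma_{it}$-average of the posterior (3). She is empiricist if, almost surely, for each $\epsilon>0$, the weight that $\gamma_{it}$ puts on models whose distributions $f(\cdot,\cdot\mid M,r)$ are all within $\epsilon$ of her empirical frequencies tends to one.*

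Nguyen imposes the last requirement along every history. The almost sure version is a weaker assumption. Some weakening is needed, since no local model fits a history in which the individual's own signal is always $1$. Where (3) vanishes for both states, the posterior may be chosen arbitrarily.

Under a *smooth decision rule*, $i$ chooses $-1$ if and only if $\zeta_{it}\le\pi_{it}$, where

$$
\pi_{it}=\frac1{1+\exp\big((2b_{it}-1)/\eta_{it}\big)}
$$

and the positive numbers $\eta_{it}$ tend to zero.

### 3.2 Convergence on all networks

Call an observation *possible* if it has positive probability under $\psi^*$. At such an observation $h$, let $b_i^*(h)$ be the posterior of state $1$ under $\psi^*$, and let $\pi_i^*(h)\in\{0,\frac12,1\}$ be the probability of action $-1$. A *tie* is a possible observation with nonzero news and $b_i^*(h)=1/2$. Say that *ties are asymptotically broken evenly* if, almost surely, $\pi_{it}\to1/2$ along the dates at which $h_{it}$ is a tie, for every $i$. This condition is necessary for part 2 below. For almost all $(H,q)$ there are no ties, and it is vacuous (Appendix A.1).

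**Theorem 1.** *On any network, suppose that all individuals are empiricist and use smooth decision rules, and that ties are asymptotically broken evenly. Then the following hold almost surely.*

1. *Each $\gamma_{it}$ converges weakly to the point mass at the local model $f_i^*$ induced by $\psi^*$.*
2. *Along the dates at which $h_{it}$ is possible, $b_{it}-b_i^*(h_{it})\to0$ and $\pi_{it}-\pi_i^*(h_{it})\to0$.*
3. *All actions agree with $\psi^*$ outside a set of dates of density zero. If there are no ties and $\eta_{it}\log t\to0$ for all $i$, they agree at all but finitely many dates.*

*Proof.* At each date, also run $\psi^*$ on the same draws. Suppose that the actions taken before round $r$ agree in the two runs outside a set of dates of density zero. This is vacuous for $r=1$. The observations in round $r$ then agree outside such a set as well.

Under $\psi^*$, observations are i.i.d. across dates. Each pair $(M,r)$ occurs together with $i$'s own signal with positive probability: take $\tau_j=r-1$ on $M$, $\tau_i=r$, and no other arrivals. By the strong law of large numbers, her empirical frequencies in round $r$ converge to $f_i^*(\cdot,\cdot\mid M,r)$. Empiricism and (4) give part 1 for this round.

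At a possible observation, the posterior is bounded in $f$ and continuous at $f_i^*$, so beliefs converge. Choice probabilities converge where $b_i^*\ne1/2$ because $\eta_{it}\to0$, and at ties by assumption. With no news they equal $1/2$ exactly. This gives part 2 for this round.

Fix $\epsilon>0$. At all late dates, an individual with the same round-$r$ observation in both runs can act differently only if $\zeta_{it}$ is within $\epsilon$ of $\{0,\frac12,1\}$. Such dates have density at most $4\epsilon$. Since $\epsilon$ is arbitrary, the induction continues.

Finally, suppose there are no ties and $\eta_{it}\log t\to0$. At possible observations with nonzero news, part 2 gives a $c>0$ such that eventually $|\pi_{it}-\pi_i^*(h_{it})|\le e^{-c/\eta_{it}}\le t^{-2}$. By Borel–Cantelli, eventually every $\zeta_{it}$ lies in $(t^{-2},1-t^{-2})$. At each late date the two runs therefore agree, round after round. $\square$

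Appendix A.2 shows that neither the condition on ties nor the condition on the rate of smoothing can simply be dropped.

## 4 Strong efficiency on clique trees

This section proves the main theorem. Subsection 4.1 gives the one fact about clique trees that is needed, Subsection 4.2 introduces reports, and Subsection 4.3 compares plays.

### 4.1 Clique trees

**Definition 4.** *(Clique trees) A network is a clique tree if the individuals on each cycle are pairwise linked.*

Call a walk $v_0,\dots,v_d$ *direct* if $v_{k+1}\notin\bar N_{v_{k-1}}$ for $0<k<d$. Shortest paths are direct, as are segments and reversals of direct walks.

**Lemma 1.** *In a clique tree, there is exactly one direct walk from any individual to any other, or to herself. It is a shortest path.*

*Proof.* Suppose two different direct walks have the same ends, and choose such a pair of least total length. Go out along one and back along the other. This round trip visits nobody twice before it closes, because either kind of repetition would give a shorter pair:

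- A repetition within one walk gives a closed direct walk, which can be paired with a walk of length zero.
- A repetition across the two walks cuts them into two shorter pairs, and at least one pair consists of different walks.

One of the two walks has at least two steps, so it contains two distinct unlinked individuals. The round trip is thus a cycle through two unlinked individuals, a contradiction. $\square$

### 4.2 Reports

Fix a symmetric play. For $y\neq0$, let $\varphi_i^r(y)$ be the action that $i$ takes at $(r,y)$ given $\zeta_i$, and put $\varphi_i^r(0)=0$. For a vector $m$ and a set $S$, let $m[S]$ be $m$ with its entries outside $S$ replaced by zero.

Define the vectors of *reports* $m_i^r\in\{-1,0,1\}^{\bar N_i}$ by $m_i^r(i)=X_{ir}$ and, for $j\in N_i$,

$$
m_i^1(j)=0,\qquad m_i^{r+1}(j)=\varphi_j^r\big(m_j^r[S_{ji}]\big),\qquad\text{where } S_{ji}=\{j\}\cup(N_j\setminus\bar N_i).\tag{5}
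$$

**Lemma 2.** *For every $i$ and $r$, the following hold.*

1. *On any network, $Y_i^r=m_i^r$ on the event $W_i^r$.*
2. *On a clique tree, the entries of $m_i^r$, the event $W_i^r$ and the draw $\zeta_i$ are mutually independent given $\theta$.*

*Proof.* Part 1 is by induction on $r$. It holds for $r=1$, and the own entry agrees by definition. Suppose $i$ is waiting in round $r+1$, and take $j\in N_i$. Then $j$ is waiting in round $r$, so her news is $m_j^r$. No member of $\bar N_i$ acted in round $r-1$, since $i$ would then have acted by round $r$. Thus $m_j^r=m_j^r[S_{ji}]$, and $j$ delivers exactly $m_i^{r+1}(j)$.

For part 2, unwind (5). For $j\in N_i$, the report $m_i^r(j)$ is a function of the pairs $(X_{v,r-d},\zeta_v)$, where $v$ ends a direct walk $i,j,\dots,v$ of length $d<r$. By Lemma 1, $v\ne i$, $v$ determines $j$, and $d=l(v,i)$. So different entries of $m_i^r$ use the draws of different individuals, and none uses $\zeta_i$. Moreover, they use $X_{vu}$ only for $u=r-l(v,i)$, whereas by (1) the event $W_i^r$ uses only $u<r-l(v,i)$. Disjoint sets of draws are independent given $\theta$. $\square$

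A report is zero exactly when all the $X$'s from which it is built are zero. The probability $z$ of this event is positive and depends on neither the state nor the play. Also, by induction in (5), the flip almost surely negates every report. The distribution of a report $m$ is therefore

$$
\Pr(m=0\mid\theta)=z,\qquad\Pr(m=\pm1\mid\theta)=\frac{1-z\pm\theta x}{2},\qquad\text{where }x=\mathbb E[\theta m].\tag{6}
$$

The play affects this distribution only through the number $x$, the *strength* of the report.

### 4.3 Strong efficiency

**Theorem 2.** *Let $G$ be a clique tree. For every symmetric play $\psi$, individual $i$ and round $r$,*

$$
\Pr\nolimits_{\psi}(a_i=\theta,\ r_i=r)\le\Pr\nolimits_{\psi^*}(a_i=\theta,\ r_i=r).
$$

*Summing over $r$, Bayesian play is strongly efficient among symmetric plays: it maximizes $\Pr(a_i=\theta)$ for all $i$ simultaneously. The same holds with any symmetric, individually optimal play in place of $\psi^*$.*

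*Proof.* Only the symmetry and individual optimality of $\psi^*$ are used. Stars mark quantities computed under $\psi^*$.

Fix $i$ and $r$, and let $x_j$ and $z_j$ be the parameters in (6) of the report $m_i^r(j)$. For $S\subseteq\bar N_i$ and $y$ vanishing outside $S$, Lemma 2 gives

$$
\mathbb E\big[\theta\,\mathbf 1\{m_i^r[S]=y\}\big]=\frac12\sum_\theta\theta\prod_{j\in S}\Pr\big(m_i^r(j)=y_j\mid\theta\big)=:D_S(y,x).
$$

By (6), $D_S$ is affine in each $x_j$, and negating $x_j$ has the same effect as negating $y_j$. Hence

$$
V_S(x)=\sum_y|D_S(y,x)|
$$

is convex and even in each $x_j$. It is therefore nondecreasing in each $|x_j|$.

Lemma 2 also gives, for nonzero $y$ vanishing outside $S$,

$$
\Delta_i^r(y)=\Pr(W_i^r)\Big(\prod_{j\in\bar N_i\setminus S}z_j\Big)D_S(y,x).\tag{7}
$$

The factor in front of $D_S$ is positive, and $D_S(0,x)=0$. Individual optimality thus implies $g_i^{*r}(y)D_S(y,x^*)=|D_S(y,x^*)|$ for all $y$ vanishing outside $S$.

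Now let

$$
U_S=\mathbb E\big[\theta\,\varphi_i^r(m_i^r[S])\big]=\sum_y g_i^r(y)D_S(y,x).
$$

If $|x_j|\le x_j^*$ for all $j\in\bar N_i$, then for every $S$,

$$
|U_S|\le V_S(x)\le V_S(x^*)=U_S^*.\tag{8}
$$

The premise $|x_j|\le x_j^*$ holds for every report, by induction on rounds. Own entries and round-one reports have the same nonnegative strength under both plays. If the premise holds in round $r$, then (8) with $S=S_{ik}$ is the premise for the report $m_k^{r+1}(i)$, for each $k\in N_i$.

So (8) always holds. Take $S=\bar N_i$. By (7) and $g_i^r(0)=0$, the right side of (2) equals $\Pr(W_i^r)\,U_S$, which is at most $\Pr(W_i^r)\,U_S^*$. The probabilities of $W_i^r$ and $\{r_i=r\}$ do not depend on the play, so the theorem follows. $\square$

Because the induction bounds $|x_j|$, it also covers plays in which someone is wrong more often than right and a listener reverses her advice.

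## 5 Literature review

The model, the efficiency theorem and the induction over rounds are due to Nguyen (2022), whose proof is the only earlier one I know. Lemmas 1 and 2 and equation (7) replace her Lemmas 2–4 and the computations in her Appendices A.7 and A.8. The monotonicity of $V_S$ is the content of her garbling step, and is a special case of Blackwell's (1953) comparison of experiments. Section 3 follows her strategy for convergence, and (4) is an explicit form of her identification argument. Her empiricist rules build in turn on Fudenberg and Kreps (1993).

Reports are an instance of the dynamic cavity method, which studies a modified process in which the branches around an individual are independent. Kanoria and Montanari (2011) develop this method for majority dynamics, and Kanoria and Tamuz (2011) use it to compute Bayesian decisions on trees. Karrer and Newman (2010) and Lokhov, Mézard and Zdeborová (2015) give related recursions for spreading processes. Those papers use the method to compute probabilities, whereas here it serves to compare plays. Generating an arrival time from its hazard rates is also standard. The contribution of this paper is to combine the two devices so that the waiting event and all reports use disjoint draws.

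Clique trees are also known as block graphs, and Lemma 1 is a version of their familiar characterization by unique induced paths. They play a central role in Li and Tan (2020), where individuals exchange beliefs and treat their local network as the whole network. In decentralized detection, Zhang et al. (2012) show that locally optimal fusion rules need not be globally optimal even on a tree. Their rules treat the states asymmetrically, and so lie outside the class in Theorem 2.

## 6 Conclusion

On a clique tree, the reports that reach an individual are built from separate draws, and under symmetric play each is summarized by its strength. Bayesian play extracts the most from any subset of reports, and stronger inputs give a stronger output. These facts suffice for strong efficiency among symmetric plays. The structure of the network enters only once, through the uniqueness of direct walks.

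## A Appendix

### A.1 Ties are exceptional

Fix $G$ and $R$. I show that the parameters $(H,q)$ admitting a tie form a Lebesgue null set.

Bayesian play belongs to the finite set of plays that take values in $\{-1,0,1\}$ and follow a private signal that arrives alone. Fix one such play and an observation $(r,y)$ with $y\neq0$ that the timeline allows. Then $\Delta_i^r(y)$ is a polynomial in $(H,q)$.

Evaluate it at the degenerate $H$ with $\tau_j=r-1$ for neighbors having $y_j\ne0$, with $\tau_i=r$ if $y_i\ne0$, and with no other arrivals. The result is a positive multiple of

$$
\prod_{j\in\bar N_i}(1+\kappa_jy_j)-\prod_{j\in\bar N_i}(1-\kappa_jy_j),
$$

which is not the zero polynomial. A tie therefore requires one of finitely many nonzero polynomials to vanish. $\square$

### A.2 Two failures of unqualified convergence

Nguyen's Theorem 1 asserts almost sure convergence of realized actions to a stationary play. Since actions are binary, this means agreement at all late dates.

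**Example 1.** *(Slow smoothing) In any objective environment, let $\eta_{it}=1/\log(t+1)$. Then realized play does not converge.*

*Proof.* The probability that $i$ receives her signal in round 1 and acts against it is

$$
\frac{H_i(1)}{1+(t+1)^{\kappa_i}}.
$$

This tends to zero, so any stationary limit must follow the signal in round 1. But these events are independent across dates and their probabilities have infinite sum. Almost surely, infinitely many occur. $\square$

**Example 2.** *(Oscillation at a tie) Take two linked individuals, $R=2$, $q_1=q_2=3/4$ and $\eta_{it}=t^{-2}$. There are empiricist rules under which play has no stationary limit, even outside a set of dates of density zero.*

*Proof.* Let $f^t$ be individual 2's local model when individual 1 follows a signal of quality

$$
p_t=\frac34+\frac{(-1)^t}{5t}.
$$

Individual 2 puts all weight on $f^t$ if it fits her empirical frequencies to within $t^{-1/4}$. Otherwise she uses a model whose distance from those frequencies is within $1/t$ of the infimum. Individual 1 always uses the latter method.

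By Borel–Cantelli, both individuals follow their round-one signals at all late dates. Hoeffding's inequality and Borel–Cantelli then show that their empirical frequencies are eventually within $t^{-1/3}$ of those under $\psi^*$. So both are empiricist, and individual 2 eventually uses $f^t$.

When she observes $a_1\ne s_2$, her belief that $\theta=a_1$ is $p_t/(3-2p_t)$. This differs from $1/2$ by an amount of order $1/t$, with sign $(-1)^t$. Since $\eta_{2t}=t^{-2}$, she eventually follows $a_1$ at even dates and $s_2$ at odd dates. Such observations have positive frequency among both even and odd dates, so there is no stationary limit. $\square$
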